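# A Theoretical Justification for Resampling in Diffusion-Based Image Inpainting

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that resampling, the step in which RePaint jumps back to a higher noise level, cannot in general be replaced by slowing down the diffusion process. Let $\lambda$ be the largest relative length that the mask removes from a difference of two images. For $\lambda<1/\sqrt2$, one pass through the noise levels recovers the true image at a linear rate, for any compactly supported data distribution. For every $\lambda>1/\sqrt2$ and every $R\le e^{cd}$, we construct distributions on $\mathbb R^d$ for which RePaint recovers the image with $R$ jumps and $4R+4$ denoiser calls, while every algorithm with fewer than $R$ jumps needs $e^{\Omega(d)}$ calls. This holds even when the denoiser has exponentially small error at every input. A second construction gives the same hierarchy for $R\le d$, with polynomially many calls, when RePaint has only a denoiser with inverse-polynomial mean squared error. To our knowledge, these are the first lower bounds on the order in which a diffusion algorithm must visit its noise levels.

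## 1 Introduction

We study why inpainting with a pretrained diffusion model benefits from going back in time. Unconditional generation does not need to do so. One pass from high to low noise samples any distribution with a finite second moment, up to slight smoothing, from $L^2$-accurate scores [CCL+23, BDDD24]. In generation experiments, Khan [Kha26] found no gain from non-monotone schedules.

For inpainting, algorithms fall into two groups. The first lowers the noise monotonically and spends extra computation on smaller steps, guidance or particles. It includes the replacement method [SSK+21], annealed Langevin dynamics [JAD+21], DDRM [KEES22], DPS [CKM+23] and sequential Monte Carlo [WTN+23]. The second repeatedly adds noise to its estimate and denoises again. RePaint [LDR+22] calls this resampling, and DDNM [WYZ23] calls it time travel.

Rout, Parulekar, Caramanis and Shakkottai [RPCS23] proved that a realigned RePaint recovers data on a linear subspace at a linear rate. They asked whether more diffusion states could take the place of resampling, and found a persistent bias for one single-pass algorithm with a linear network. They left nonlinear data open. Their result also leaves open whether a better single-pass algorithm could always match resampling.

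Later work does not decide this question. Positive results cover restricted isometries [LT25], log-concave priors [XGP25] and sparse priors [LXC26], and Xu et al. [XDC+23] bound the sampling error of restarts from above. Gupta et al. [GJP+24] give instances that are cryptographically hard for all algorithms, with or without resampling. For unconditional sampling, Xun and Price [XP26] lower-bound the number of distinct noise levels, and Kou and Wang [KW26] the number of adaptive rounds. We allow exponentially many of both and restrict only the order of the levels. The closest precedent we know is in simulated annealing, where optimal finite temperature schedules need not be monotone [HS89].

### 1.1 Contributions

Our main contribution is a strict hierarchy: one additional jump to a higher noise level can reduce the cost of inpainting from exponential to polynomial.

First, we extend the mask parameter $\lambda_{\max}$ of [RPCS23] to arbitrary data and show that a single pass suffices when it is below $1/\sqrt2$ (**Theorem 1**).

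Next, we show that the threshold is sharp. Above it, RePaint with $R$ jumps solves problems that no algorithm with $R-1$ jumps solves in subexponentially many calls (**Theorem 2**). No cryptographic assumption is used.

Finally, we prove the hierarchy when RePaint's denoiser is accurate only in mean square, the error that training controls (**Theorem 3**).

**Notation:** An image is $x=(y,u)\in\mathbb R^d$, with known part $y$ and missing part $u$. A superscript $u$ extracts the missing part of a vector. We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a closed ball and $g$ for a standard Gaussian vector.

## 2 Background on Diffusion Models

### 2.1 Denoisers

We write the forward process as $z=x+\sigma g$ with $x\sim q$. This is a rescaling of the DDPM process [HJA20], with $\sigma^2=(1-\bar\alpha_t)/\bar\alpha_t$. The optimal denoiser is
$$D_q(z,\sigma)=\mathbb E[x\mid x+\sigma g=z],$$
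and the score equals $(D_q(z,\sigma)-z)/\sigma^2$. We use two notions of accuracy for an approximation $\hat D$.

- $\hat D$ is *uniformly $\delta$-accurate* if $\|\hat D(z,\sigma)-D_q(z,\sigma)\|\le\delta\min(1,\sigma^2)$ for all $z$ and $\sigma$. Both the denoiser and the score then have error at most $\delta$ everywhere.
- $\hat D$ is *$\delta$-accurate in $L^2$* if $\mathbb E\|(\hat D-D_q)(x+\sigma g,\sigma)\|^2\le\delta^2$ for every $\sigma$.

### 2.2 RePaint

A *sweep* is a decreasing sequence of positive noise levels. A *schedule* $\sigma_1,\dots,\sigma_L$ is a concatenation of sweeps. Put $r_i=0$ if step $i$ ends a sweep, and $r_i=\sigma_{i+1}^2/\sigma_i^2$ otherwise.

> **Algorithm 1: RePaint**
>
> **Input:** known part $y$, denoiser $\hat D$, a schedule. All Gaussian draws are independent.
>
> 1. Set $v_1=\sigma_1g_0$.
> 2. For $i=1,\dots,L$, form $z_i=(y+\sigma_ig_i',\,v_i)$. If $i<L$, set
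> $$v_{i+1}=r_iv_i+(1-r_i)\hat D^u(z_i,\sigma_i)+\sigma_{i+1}\sqrt{1-r_i}\,g_i .$$
>
> **Output:** $\hat u=\hat D^u(z_L,\sigma_L)$.

The algorithm starts from the zero-filled image. Within a sweep it takes DDPM reverse steps and replaces the known pixels by a freshly noised copy. At the end of a sweep it steps to noise level zero and jumps back by the forward process. A single long sweep is what we mean by slowing down.

Define
$$\mu_1=0,\qquad \mu_{i+1}=r_i\mu_i+(1-r_i)\hat D^u(z_i,\sigma_i).\tag{1}$$
Then $\hat u=\mu_{L+1}$. Since $r_i^2\sigma_i^2+(1-r_i)\sigma_{i+1}^2=\sigma_{i+1}^2$, the vector $z_i-(y,\mu_i)$ has law $\mathcal N(0,\sigma_i^2I_d)$.

## 3 Theoretical Results

### 3.1 Problem Setup

An image $x^*=(y,u^*)$ is drawn from $q$. An algorithm receives $y$, calls $\hat D$ at adaptively chosen pairs $(z,\sigma)$, and outputs $\hat u$. It may use randomness and unlimited computation. In the lower bounds, the pair $(q,\hat D)$ is drawn before $x^*$, from a law that the algorithm knows.

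Fix a *band* $\sigma_-<\sigma_+$. The number of *ascents* of a run is the largest $R$ for which there are calls $i_1<j_1<\dots<i_R<j_R$ with
$$\sigma_{i_l}\le\sigma_-\quad\text{and}\quad\sigma_{j_l}\ge\sigma_+\qquad(l=1,\dots,R).$$
An algorithm that raises its noise level fewer than $R$ times has fewer than $R$ ascents. Bounds on calls and ascents are required to hold for every sequence of answers.

### 3.2 Major Insights from Analysis

**Assumption 1.** Any two points $x=(y,u)$ and $x'=(y',u')$ in the support of $q$ satisfy $\|u-u'\|\le\lambda\|x-x'\|$, where $0<\lambda<1$.

When the support is a subspace, the least such $\lambda$ is the parameter $\lambda_{\max}$ of [RPCS23]. In general, the assumption says that the known pixels stably determine the image. The value $\lambda=1/\sqrt2$ means that the mask hides at most half of the energy of any difference.

#### 3.2.1 Image Inpainting by Slowing Down

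**Theorem 1.** *Let $q$ have compact support and satisfy Assumption 1 with $\omega:=1-2\lambda^2>0$. Run Algorithm 1 with a uniformly $\delta$-accurate denoiser and the single sweep $\sigma_i^2=r^{i-1}\sigma_1^2$, $i\le T$, where $0<r<1$. For every $x^*$ in the support of $q$,*
$$\mathbb E\|\hat u-u^*\|\le\Big(1-\frac{\omega(1-r)}2\Big)^{T-1}\Big(\|u^*\|+\frac{2K\sigma_1}{\omega}\Big)+\frac\delta\omega,$$
*where $K=2\sqrt d+1+\sqrt{\mathcal H}$ and $\mathcal H=-\log q(B(x^*,\sigma_T))$.*

*Proof.* See Appendix A.1. ∎

If the support lies in $B(0,\varrho)$, partitioning it into cells of diameter at most $\sigma_T$ gives $\mathbb E_{x^*\sim q}\mathcal H\le d\log(1+4\varrho/\sigma_T)$. The average error therefore decreases at a linear rate, down to $\delta/\omega$. The proof adapts the contraction argument for projections onto nonconvex sets [SH18, LT25] to a noisy sweep.

#### 3.2.2 Resampling vs Slowing Down Diffusion

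From now on $d=2n$, and the mask hides the last $n$ coordinates.

**Theorem 2 (Resampling Hierarchy).** *For every $\lambda\in(1/\sqrt2,1)$ there is $c>0$ such that the following holds for all large even $d$ and all integers $1\le R\le e^{cd}$. There are a band, a sweep of four noise levels, and a random pair $(q,\hat D)$, in which $q$ is compactly supported and satisfies Assumption 1 and $\hat D$ is uniformly $e^{-4cd}$-accurate, such that:*

1. *RePaint with $R+1$ repetitions of the sweep makes $4R+4$ calls and $R$ ascents. For every realization of $q$ and every uniformly $e^{-4cd}$-accurate denoiser, it achieves $\|\hat u-u^*\|\le e^{-cd}$ with probability at least $1-e^{-cd}$.*
2. *Every algorithm with at most $e^{4cd}$ calls to $\hat D$ and fewer than $R$ ascents has $\|\hat u-u^*\|\ge\max(1,\|u^*\|/3)$ with probability at least $1-e^{-cd}$.*

*Proof.* See Appendix A.3. ∎

The theorem has three consequences.

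**Monotone methods cannot match resampling:** For $R=1$, eight calls with one jump achieve what exponentially many calls at non-increasing noise levels cannot. This covers any step sizes, alignment coefficients, corrector steps and particle systems. It also covers guidance by Jacobians computed through finite differences at the current level.

**Every jump matters:** The separation is between $R$ and $R-1$, and its exponent does not depend on $R$.

**The threshold is sharp:** Below $\lambda=1/\sqrt2$, no jump is needed. Above it, no fixed number of jumps suffices for the problems that RePaint solves efficiently.

#### 3.2.3 Resampling with a Learned Denoiser

In Theorem 2, RePaint passes through very unlikely images, where a trained network might be wrong. The next theorem removes this concern. Its upper bound needs only $L^2$ accuracy, while its lower bound still grants uniform accuracy.

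**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds for all large even $d$ and all integers $1\le R\le d$. There are a band with $\sigma_+/\sigma_-\ge d$, a schedule with at most $d^6$ calls and exactly $R$ ascents, and a random pair $(q,\hat D)$, in which $q$ is supported in $B(0,2d^4)$ and $\hat D$ is uniformly $e^{-4cd}$-accurate, such that:*

1. *For every realization of $q$ and every denoiser that is $d^{-C}$-accurate in $L^2$, RePaint with this schedule achieves $\|\hat u-u^*\|\le1/d$ with probability at least $1-1/d$.*
2. *Every algorithm with at most $e^{4cd}$ calls to $\hat D$ and fewer than $R$ ascents has $\|\hat u-u^*\|\ge\max(1,\|u^*\|/3)$ with probability at least $1-1/d$.*

*Proof.* See Appendix A.4. ∎

Here $q$ has a small full-dimensional component, so Assumption 1 is not claimed. Still, the posterior given $y$ is a point mass with probability at least $1-1/d$. Both lower bounds therefore apply to posterior sampling as well as to recovery.

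**Jump length matters:** An algorithm whose noise level always stays below $d$ times its running minimum makes no ascent. Thus even exponentially many short jumps cannot replace a long one.

#### 3.2.4 Why Resampling Helps

At input $(z,\sigma)$, the denoiser favors atoms $x$ of $q$ with small cost
$$\|z-x\|^2+2\sigma^2\log(1/q(x)).$$
At high noise it prefers likely images, and at low noise it prefers images close to its input. We place a path of images so that these preferences, applied in turn, move RePaint forward. The path is built from hidden random directions, which we call keys. Odd keys are visible only at low noise, even keys only at high noise, and each only after its predecessor is known.

The main difficulty is that the oracle must be accurate everywhere, so it cannot refuse an unusual input. The distribution itself has to hide the keys. We achieve this with a background component that outweighs the hidden atoms on such inputs.

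Hidden chains and successive exposure are standard in round lower bounds [NW93, Nem94, KW26]. The observation that a random codebook is visible only in a window of noise levels is used in [XP26]. Hiding a secret indexed by the observation follows [GJP+24]. Motion driven by a periodically switched potential is the idea behind flashing ratchets [AB94].

## 4 Conclusion

We showed that the number of returns to high noise is a computational resource for diffusion-based inpainting. It is unnecessary when $\lambda<1/\sqrt2$. For every larger $\lambda$ it gives a strict hierarchy, and RePaint attains the optimal number of ascents on the separating instances. A hierarchy also holds for $L^2$-accurate denoisers.

These are worst-case oracle results. The distributions have exponentially long descriptions and the constants are large, so we make no quantitative claim about natural images. It remains open to settle $\lambda=1/\sqrt2$ and to obtain a separation with denoisers computed by small networks.

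## A Technical Proofs

### A.1 Proof of Theorem 1

By (1), a call at level $\sigma\ge\sigma_T$ has the form $z=x^*+(0,e)+\sigma g$, where $e=\mu_i-u^*$. Let $\pi$ be the posterior at $(z,\sigma)$. Since $\mathrm{KL}(\pi\|q)\ge0$,
$$\mathbb E_\pi\|z-x\|^2\le-2\sigma^2\log\int e^{-\|z-x\|^2/2\sigma^2}dq(x)\le(\|z-x^*\|+\sigma_T)^2+2\sigma^2\mathcal H .$$
Put $s^2=\mathbb E_\pi\|x-x^*\|^2$, $P=\lambda\|e\|+\sigma\|g\|$ and $Q=\sigma_T/\lambda+\sigma\sqrt{2\mathcal H}$. Assumption 1 gives $\langle z-x^*,x-x^*\rangle\le P\|x-x^*\|$ on the support. Also $\|z-x^*\|\le P/\lambda$.

Expanding the squares yields $s^2\le2Ps+2PQ+Q^2$, so $s\le2P+Q$. A second use of Assumption 1 gives
$$\|D_q^u(z,\sigma)-u^*\|\le\lambda s\le2\lambda^2\|e\|+\sigma\big(2\|g\|+1+\sqrt{\mathcal H}\big).$$
Hence $e_i=\mathbb E\|\mu_i-u^*\|$ satisfies
$$e_{i+1}\le\big(1-\omega(1-r_i)\big)e_i+(1-r_i)(K\sigma_i+\delta).$$
Let $\theta=1-\omega(1-r)/2$ and $A=\|u^*\|+2K\sigma_1/\omega$. As $\sqrt r\le\theta$, we have $K\sigma_i\le\omega A\theta^{i-1}/2$. Induction gives $e_i\le A\theta^{i-1}+\delta/\omega$ for $i\le T$. The last step has $r_T=0$ and gives $e_{T+1}\le A\theta^{T-1}+\delta/\omega$. ∎

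### A.2 Tools for Theorems 2 and 3

Throughout, $n$ is sufficiently large. For a uniform unit vector $k\in\mathbb R^n$, a fixed $p\in\mathbb R^n$ and a standard Gaussian $g\in\mathbb R^d$,
$$\Pr\big[|\langle k,p\rangle|>s\|p\|\big]\le2e^{-ns^2/2},\qquad\Pr\big[\|k-p\|\le s\big]\le s^{n-1},\qquad\Pr\big[\|g\|>2\sqrt d\big]\le e^{-n}.\tag{2}$$
The first is the spherical cap bound [Bal97] and the third is Gaussian concentration. The second holds because the convex body $B(0,1)\cap B(p,s)$ has no more surface area than $B(p,s)$.

**Form of the instances.** Fix $N$ *labels* $a\in\mathbb R^n$. Each label has its own *secrets*, which are random unit vectors with *levels* in $\{0,\dots,2R\}$. They include *keys* $k_1,\dots,k_{2R}$, where $k_j$ has level $j$. We set $k_j=0$ for $j\le0$.

The secrets determine a finite atomic measure $\nu_a$. It has one *target* $(a,u_a)$ of weight $\Omega\ge1$, and its other atoms have weight at most one. Weights depend on neither the label nor the secrets. With a fixed background probability measure $\beta$, we set
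$$q\ \propto\ \beta+\frac1N\sum_a\nu_a .$$
All realizations are supported in one fixed ball.

The level of an atom is the highest level among the secrets it involves. Given $a$, let $q_J$ be $q$ with the atoms of $\nu_a$ above level $J$ deleted, and then renormalized. The difference $\|D_q-D_{q_J}\|$ is at most the diameter of the support times the posterior probability of the deleted atoms.

Call level $j\ge1$ *open* at $\sigma$ if $j$ is odd and $\sigma\le\sigma_-$, or if $j$ is even and $\sigma\ge\sigma_+$.

**Lemma 4 (Lower bound).** *Suppose that for some constant $\gamma\in(0,1]$ and every label $a$ the following hold.*

- *(a) The law of all secrets is at most $4$ times a law $\mathbb P_a$ under which the secrets of $a$ are independent, uniform, and independent of those of the other labels.*
- *(b) Fix $0\le J<2R$, all secrets except those of $a$ above level $J$, and any $(z,\sigma)$ at which level $J+1$ is not open. Then, with $\mathbb P_a$-probability at least $1-e^{-\gamma n}$,*
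$$\|D_q(z,\sigma)-D_{q_J}(z,\sigma)\|\le e^{-\gamma(n+\sigma^{-2})}.$$
- *(c) $u_a=\alpha k_{2R}+p$, where $\alpha\ge2$ is deterministic, $\|p\|\le1$, and $p$ involves only lower keys.*

*Then for each constant $0<c\le\gamma/20$ there is a random, uniformly $e^{-4cd}$-accurate $\hat D$ with the following property. Given that $x^*$ is a target, an algorithm with at most $e^{4cd}$ calls and fewer than $R$ ascents achieves $\|\hat u-u^*\|<\max(1,\|u^*\|/3)$ with probability at most $e^{-cd}/2$.*

*Proof.* Write $\delta=e^{-4cd}$ and $\psi(\sigma)=\min(1,\sigma^2)$. The denoisers of laws on a fixed ball are equicontinuous on compact subsets of $\mathbb R^d\times(0,\infty)$. We can therefore partition this space into countably many Borel cells with three properties:

- each cell lies within one of $\{\sigma\le\sigma_-\}$, $\{\sigma_-<\sigma<\sigma_+\}$ and $\{\sigma\ge\sigma_+\}$;
- on each cell, $\psi$ varies by at most a factor of two;
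- on each cell, every such denoiser varies by at most $\frac\delta2\inf\psi$.

Choose a representative $(z',\sigma')$ in each cell. On that cell define
$$\hat D=D_q(z',\sigma')+\frac{\delta\,\psi(\sigma')}{4\sqrt d}\,U,$$
with $U$ uniform on $[-1,1]^d$ and independent across cells. This function is uniformly $\delta$-accurate. We may assume that the algorithm calls only representatives and never repeats one, since this adds no calls or ascents. Each answer then carries fresh noise.

Given that $x^*$ is a target, its label is uniform and independent of the instance. Fix this label $a$ and work under $\mathbb P_a$. Consider a simulated oracle with a counter $J$, initially zero. On a call $(z,\sigma)$, it first increments $J$ if level $J+1$ is open at $\sigma$. It then returns $D_{q_J}(z,\sigma)$ plus noise of the law above.

Two consecutive levels are never open at the same $\sigma$, so level $J+1$ is not open when the answer is given. Reaching $J=2R$ requires $R$ ascents, so $J<2R$ throughout. The simulation reads the secrets of a level only when the counter reaches it. Given its past, the higher secrets are thus independent and uniform, and (b) applies to each call.

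When the inequality in (b) holds, the real and simulated answers are uniform on translates of one cube. Their total variation distance is at most
$$\frac{2d\,e^{-\gamma(n+\sigma^{-2})}}{\delta\,\psi(\sigma)}\le\frac{2d}{\gamma\delta}e^{-\gamma n}.$$
Couple the two runs until their first disagreement. They differ with probability at most
$$e^{4cd}e^{-\gamma n}\Big(1+\frac{2d}{\gamma\delta}\Big)\le\frac{3d}\gamma e^{-2cd}.$$
The simulated output is independent of $k_{2R}$, even given the lower keys. By (2) and (c), its error exceeds $\alpha/2\ge\max(1,\|u_a\|/3)$ except with probability $2^{1-n}$. Adding the two probabilities and multiplying by $4$, as (a) allows, proves the lemma. ∎

For the upper bounds we specify, for each label, *intended outputs* $b_1,\dots,b_L$ with $b_L=u_a$, and we put $b_0=0$. Define
$$\bar\mu_1=0,\qquad\bar\mu_{i+1}=r_i\bar\mu_i+(1-r_i)b_i,\qquad\bar z_i=(a,\bar\mu_i),\qquad Z_i=\bar z_i+\sigma_ig .$$

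**Lemma 5 (Tracking).** *Let $a$ be a uniform label and put*
$$\mathcal E=\sum_{i=1}^L\mathbb E\min\big(1,\|\hat D^u(Z_i,\sigma_i)-b_i\|\big).$$
*If $\sigma_{\min}=\min_i\sigma_i\le1$ and $0<\varepsilon\le1$, then Algorithm 1 on input $a$ satisfies*
$$\Pr[\|\hat u-u_a\|>\varepsilon]\le\mathcal E\,(1/\sigma_{\min}+1/\varepsilon).$$

*Proof.* Consider an ideal run in which the $i$th denoiser output is replaced by $b_i$. Its $i$th input has the law of $Z_i$.

From a common input $z$, the next inputs of the real and ideal runs are Gaussians with equal covariance. Their total variation distance is at most $\min(1,\|\hat D^u(z,\sigma_i)-b_i\|/\sigma_{\min})$. Summing along the ideal run, all inputs can be coupled to agree except with probability $\mathcal E/\sigma_{\min}$. Markov's inequality at step $L$ gives the other term. ∎

For an atom $x$ of $\nu_a$ with weight $w(x)$, define its *cost* at $(z,\sigma)$ by
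$$V(x)=\|z-x\|^2+2\sigma^2\log(1/w(x)).$$
The posterior probabilities of two such atoms have ratio $e^{-(V(x)-V(x'))/2\sigma^2}$.

**Lemma 6 (Selection).** *Suppose $\sigma^2\le50\eta^2/M$ and $M\ge10^4\log\Omega$. Let $x$ and $x^\circ$ be atoms of $\nu_a$ whose costs at $(\bar z,\sigma)$ satisfy $V(x^\circ)\le C_1\eta^2$ and $V(x)\ge V(x^\circ)+\eta^2/3$. Then the expected posterior probability of $x$ at the input $\bar z+\sigma g$ is at most $e^{-M/C_2}$, where $C_2$ depends only on $C_1$.*

*Proof.* Let $G=V(x)-V(x^\circ)$. Since $2\sigma^2\log\Omega\le\eta^2/100$, we have $\|x^\circ-\bar z\|^2\le(C_1+1)\eta^2$ and $\|x-\bar z\|^2\le G+(C_1+1)\eta^2$. Thus $\|x-x^\circ\|^2\le AG$ with $A=12C_1+14$.

The posterior probability of $x$ is at most the minimum of $1$ and
$$\exp\big(-G/2\sigma^2+\langle g,x-x^\circ\rangle/\sigma\big).$$
It is therefore at most this quantity raised to the power $1/(2A)$. The expectation of that power is at most $e^{-G/(8A\sigma^2)}\le e^{-M/(1200A)}$. ∎

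**Four types of atoms.** Fix $\Lambda\ge1000$. Define lines $\ell_\tau(t)=\kappa_\tau+p_\tau t$ and times $t_\tau$ as follows.

| $\tau$ | $\kappa_\tau$ | $p_\tau$ | $t_\tau$ |
|---|---|---|---|
| 1 | $\Lambda^2-1$ | $0$ | $100$ |
| 2 | $\kappa_1-250000$ | $5000$ | $1$ |
| 3 | $\kappa_2-20$ | $5040$ | $10^{-2}$ |
| 4 | $\kappa_3-20$ | $9040$ | $10^{-4}$ |

Substitution gives $\kappa_4\ge\Lambda^2/2$ and
$$\ell_{\tau'}(t_\tau)\ge\ell_\tau(t_\tau)+19\quad\text{for }\tau'\ne\tau,\tag{3}$$
$$\ell_2(t)\le\ell_3(t)\ \text{ for }t\ge1,\qquad\ell_4(t)\le\ell_1(t)\ \text{ for }t\le25.\tag{4}$$
Consider an atom with missing part $b$, weight $e^{-Mp_\tau}$, and known part at distance $\eta\sqrt{\kappa_\tau}$ from $a$. At $z=(a,\mu)$ and $\sigma^2=\eta^2t/2M$, its cost is
$$\|\mu-b\|^2+\eta^2\ell_\tau(t).$$

Let $\Sigma(\eta)$ be the sweep with levels $\eta\sqrt{t_\tau/2M}$ for $\tau=1,2,3,4$. The *type* $\tau(i)\in\{1,2,3,4\}$ of an index $i$ is its residue modulo $4$. In this sweep $r_i\le1/100$. So if the intended output moves by at most $\eta$ per step, then
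$$\|\bar\mu_i-b_{i-1}\|\le\eta/99.\tag{5}$$
At the first step of any sweep, $\bar\mu_i=b_{i-1}$ exactly.

### A.3 Proof of Theorem 2

**Construction.** Since $\lambda>1/\sqrt2$, we can fix $\Lambda\ge1000$ with
$$\frac{\Lambda+3}{\sqrt{\kappa_4}}\le\frac{\lambda}{\sqrt{1-\lambda^2}}.\tag{6}$$
Set
$$\eta=1,\quad M=n,\quad\rho=5000\Lambda,\quad\Omega=e^{n/(200\rho^2)},\quad\sigma_-=(2n)^{-1/2},\quad\sigma_+=5\sigma_- .$$
Below, $\gamma>0$ is a sufficiently small constant depending only on $\Lambda$, and all estimates hold for $R\le e^{\gamma n}$. In particular $12R\le\Omega$. We take $c=\gamma/20$.

By comparing volumes, we can choose $N=100^n$ labels in $B(0,1000\Lambda)$ at mutual distance at least $10\Lambda$. For each label define
$$b_{2j+1}=k_{j-1}+k_j,\qquad b_{2j+2}=k_j\qquad(-1\le j\le2R-1).$$
For $-1\le i\le4R$, *node* $i$ consists of the two atoms
$$\big(a\pm\sqrt{\kappa_{\tau(i)}+\theta_i}\,f_i,\ b_i\big),$$
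each of weight $e^{-np_{\tau(i)}}$. Here $\theta_{-1}=\theta_1=3/2$, $\theta_0=\theta_2=1/2$, and $\theta_i=0$ for $i\ge3$. The unit vectors $f_{2j+1}$ and $f_{2j+2}$ are secrets of level $\max(j,0)$.

Nodes $-1,0,1,2$ have missing part zero and include one node of each type. We call them *roots*. The target has missing part
$$u_a=k_{2R-1}+\Lambda k_{2R}.$$

Independently for each label, draw uniform secrets conditioned on all their pairwise inner products being at most $\Lambda^{-2}$ in absolute value. By (2) this event has probability at least $1/2$. Conditions (a) and (c) of Lemma 4 follow.

Let $\beta$ be the equal mixture of the laws of $(2\rho\xi,\rho\xi)$ and $(4\rho\xi,-\rho\xi)$, where $\xi$ is a uniform unit vector. Every atom has norm at most $\rho/4$, and the support has diameter at most $10\rho$. A sample from $q$ is a target except with probability at most $13R/\Omega\le e^{-cd}/2$.

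**Assumption 1.** We need $\|u-u'\|\le\lambda(1-\lambda^2)^{-1/2}\|y-y'\|$ on the support. For a node atom and the target of the same label, this is (6). Two atoms of one node have equal missing parts. For two points on the same sphere of $\beta$, the ratio $\|u-u'\|/\|y-y'\|$ is at most $1/2$. In the remaining cases the ratio is at most one:

| Pair | Known parts differ by at least | Missing parts differ by at most |
|---|---|---|
| Different nodes of one label | $\sqrt{\kappa_4}$ | $4$ |
| Atoms of different labels | $8\Lambda-2$ | $2\Lambda+2$ |
| An atom and a point of $\beta$ | $7\rho/4$ | $5\rho/4$ |
| The two spheres of $\beta$ | $2\rho$ | $2\rho$ |

**Part 1.** Use $R+1$ copies of $\Sigma(1)$. This schedule has $R$ ascents. For $i\le4R$, the intended output is $b_i$ and the intended atom $x^\circ$ is either atom of node $i$. For the last four steps, the intended atom is the target and $b_i=u_a$. In all cases $V(x^\circ)\le\Lambda^2+1$ at $(\bar z_i,\sigma_i)$.

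We claim that every atom of $\nu_a$ outside the intended node or target costs at least $1/3$ more than $x^\circ$.

First let $i\le4R+1$. Then $|\langle\bar\mu_i-k_{2R-1},k_{2R}\rangle|\le3\Lambda^{-2}$ and $2\sigma_i^2\log\Omega\le\rho^{-2}$. Since $\Lambda^2=1+\ell_1$, the cost of the target is within $0.01$ of the cost that a type-1 node at $k_{2R-1}+k_{2R}$ would have. In this comparison, treat the target as such a node, with index $4R+1$.

By (3) and (5), nodes of type other than $\tau(i)$ cost at least $17$ more than $x^\circ$. For nodes $i'$ of type $\tau(i)$, compare the values $\|b_{i-1}-b_{i'}\|^2+\theta_{i'}$. With exactly orthonormal keys they are as follows.

| | $i=1$ | $i=2$ | $i=3$ | $i\ge4$ |
|---|---|---|---|---|
| $i'=i$ | $3/2$ | $1/2$ | $1$ | $\le1$ |
| $i'\ne i$ | $\ge2$ | $\ge1$ | $\ge3/2$ | $\ge3/2$ |

The lag (5), the inner products between keys and the approximation of the target change each gap by less than $0.1$ in total. This proves the claim for $i\le4R+1$.

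For $i>4R+1$ we have $\|\bar\mu_i-u_a\|\le\Lambda/100$. The target then costs at most $10^{-4}\Lambda^2$, while each node costs at least $\kappa_4$. The claim follows.

Now consider $\beta$ and the other labels. They have total weight at most $3\Omega$ and lie at distance at least $8\Lambda$ from $\bar z_i$. In contrast, $\|x^\circ-\bar z_i\|\le2\Lambda$ and $2\sigma_i^2\log(1/w(x^\circ))\le\Lambda^2$. If $\|g\|\le2\sqrt d$, then $\sigma_i\|g\|\le20\le\Lambda$. Their posterior probability at $Z_i$ is then at most
$$3\Omega N\exp\big(-(49-9-1)\Lambda^2/2\sigma_i^2\big)\le e^{-n}.$$
Combining this with the claim, Lemma 6 and (2), we get
$$\mathbb E\|D_q^u(Z_i,\sigma_i)-b_i\|\le10\rho\big(13R\,e^{-n/C_2}+2e^{-n}\big)\le e^{-\gamma n}.$$
For a uniformly $e^{-4cd}$-accurate denoiser and $R\le e^{cd}$, this gives $\mathcal E\le16e^{-3cd}$. Lemma 5 with $\varepsilon=e^{-cd}$ bounds the failure probability on targets by $32e^{-2cd}\le e^{-cd}/2$. This proves Part 1.

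**Part 2.** It remains to verify condition (b) of Lemma 4. There are two cases.

*Case 1: $\sigma^2\ge9\rho^2/n$ or $\|z\|\ge50\rho$.* Write $z=(z^y,z^u)$. Both $3\|z^y\|$ and $\|z^u\|$ are at most the larger of $\|2z^y+z^u\|$ and $\|4z^y-z^u\|$. That larger norm is therefore at least $0.9\|z\|$.

For a unit vector $e$, the cap $\{\xi:\langle\xi,e\rangle\ge1/2\}$ has measure at least $3^{-n}$, because the sphere has a $1$-net of at most $3^n$ points. Thus $\beta$ gives mass at least $3^{-n}/2$ to points with $\langle z,x\rangle\ge0.45\rho\|z\|$ and $\|x\|^2\le17\rho^2$. Every atom has $\langle z,x\rangle\le0.25\rho\|z\|$. The posterior probability of all of $\nu_a$ is consequently at most
$$4\Omega\,(3/100)^n\exp\Big(\frac{8.5\rho^2-0.2\rho\|z\|}{\sigma^2}\Big)\le e^{-(n+\sigma^{-2})}.$$

*Case 2: $\sigma^2<9\rho^2/n$ and $\|z\|<50\rho$.* Write $z=(a+\chi,v)$ and $t=2n\sigma^2$. Both $\|\chi\|$ and $\|v\|$ are at most $51\rho$. By (2), with probability at least $1-e^{-\gamma n}$ the following are all at most $1/(100\Lambda)$ in absolute value:

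- the inner products of $\chi$ and of $v$ with each secret above level $J$;
- the inner products $\langle k_{j-1},k_j\rangle$ for $j>J$.

Also $2\sigma^2\log\Omega\le0.09$. Subtract $\|\chi\|^2$ from every cost. One of the two atoms of a retained node $i$ then costs at most $\|v-b_i\|^2+\theta_i+\ell_{\tau(i)}(t)$.

Count the target as node $4R+1$, of type 1. Each deleted atom, of type $\tau$, falls into one of three classes.

1. *An even-indexed node.* Its cost is at least $\|v\|^2+1+\ell_\tau(t)-\frac14$. The root of type $\tau$ has an atom of cost at most $\|v\|^2+\frac12+\ell_\tau(t)$.
2. *An odd-indexed node of level at least $J+2$.* Both of its keys are above level $J$, so its cost is at least $\|v\|^2+2+\ell_\tau(t)-\frac14$. The root of type $\tau$ has an atom of cost at most $\|v\|^2+\frac32+\ell_\tau(t)$.
3. *The odd-indexed node of level $J+1$.* Its cost is at least $\|v-k_J\|^2+1+\ell_\tau(t)-\frac14$. The retained node $2J+2$, of type $\tau'$, has an atom of cost at most $\|v-k_J\|^2+\frac12+\ell_{\tau'}(t)$. Recall that level $J+1$ is not open. If $J+1$ is odd, then $(\tau,\tau')=(3,2)$ and $t>1$. If it is even, then $(\tau,\tau')=(1,4)$ and $t<25$. In both cases $\ell_{\tau'}(t)\le\ell_\tau(t)$ by (4).

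So each deleted atom costs at least $1/4$ more than some retained atom. The deleted atoms have total posterior probability at most $13R\,e^{-1/(8\sigma^2)}$, and in this case $\sigma^{-2}>n/(9\rho^2)$.

Multiplying either bound by the diameter $10\rho$ gives (b) for small enough $\gamma$. Lemma 4, together with the bound on the probability of a non-target, proves Part 2. ∎

### A.4 Proof of Theorem 3

Here we take $M=O(\log n)$, so that the $L^2$ error controls the error on RePaint's inputs up to a polynomial factor. Each sweep then moves only a short distance, and we use many sweeps at two different scales.

**Construction.** Set
$$\Lambda=1000,\quad h=1/n,\quad H=n^2,\quad S=n^4,\quad\Omega=n^8,\quad\sigma_-=n^{-1/2},\quad\sigma_+=n .$$
Let $M=C_0\log n$, where $C_0\ge8\cdot10^4$ is an absolute constant fixed below. Choose $N=400^d$ labels in the unit ball of $\mathbb R^n$ at mutual distance at least $\Delta=400^{-2}$.

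For each label, form a polygonal path by concatenating, for $j=1,3,\dots,2R-1$, the pieces
$$Sk_{j-1}\ \to\ k_{j-1}\ \to\ k_j\ \to\ Sk_j\ \Rightarrow\ Sk_{j+1}.$$
For $j=1$ the first segment is omitted, so the path starts at $k_0=0$. Segments marked $\to$ are *fine* and have scale $\eta=h$. Segments marked $\Rightarrow$ are *coarse* and have scale $\eta=H$.

Give each segment a nominal length $l$. It is the true length if the segment involves only one nonzero key. Otherwise it is $1.44$ for a fine segment and $1.44S$ for a coarse one. Divide the segment into $4\lceil l/4\eta\rceil$ equal steps. Let $b_1,\dots,b_{L-1}$ be the successive endpoints of all steps, and set
$$b_L=u_a=(S+\Lambda H)k_{2R}.$$
Then $L\le3Rn^5\le6n^6$. Each $b_i$ is a deterministic nonnegative combination of at most two keys.

For $i<L$, *node* $i$ is the atom $(a+\eta\sqrt{\kappa_{\tau(i)}}\,e_1,\ b_i)$, where $\eta$ is the scale of step $i$ and $e_1$ is a fixed unit vector. Its weight is $e^{-Mp_{\tau(i)}}$ if it is coarse and $e^{-M(p_{\tau(i)}+10^{11})}$ if it is fine.

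Let $U_s$ be the uniform law on $B(0,4s)\subset\mathbb R^d$. Let $\beta$ be the equal mixture of the $U_s$ over $s=2,4,8,\dots,s_{\max}$, where $s_{\max}\in[4S,8S)$ is a power of two. Each component has weight at least $1/n$, and $q$ is supported in $B(0,32S)=B(0,2d^4)$.

A sample is a target except with probability at most $L/\Omega\le6/n^2$. No node has a label as its known part, and $\beta$ has a density. So the posterior given $y=a$ is the point mass at the target.

Independently for each label, draw uniform keys conditioned on pairwise inner products at most $0.01$ in absolute value. Then condition all labels jointly on the following event:

> **Separation.** Every point $b_i$ on a closed coarse segment is at distance at least $S/n=nH$ from every point $b'_{i'}$ of every other label.

The first conditioning has probability at least $1/2$ per label. For the second, note that such a $b_i$ has norm at least $0.7S$. A point $b'_{i'}$ within $S/n$ of it must have a key with coefficient at least $S/4$. By (2), Separation fails with probability at most $2N^2L^2(4/n)^{n-1}\le1/2$. Conditions (a) and (c) of Lemma 4 follow.

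**Part 1.** Group the steps in fours. Use $\Sigma(h)$ for each fine group and $\Sigma(H)$ for each coarse group. Finish with a sweep consisting only of the first level of $\Sigma(H)$, and regard it as a coarse step of type 1. Fine levels are below $\sigma_-$ and coarse levels are above $\sigma_+$, so there are exactly $R$ ascents.

At step $i$, of scale $\eta$, the intended atom $x^\circ$ is node $i$, or the target if $i=L$. Its cost at $(\bar z_i,\sigma_i)$ is at most $C_1\eta^2$, for an absolute constant $C_1$ that does not depend on $C_0$.

*Step 1: the other atoms of $\nu_a$ cost at least $\eta^2/3$ more.* Steps of scale $\eta$ along the path have length in $[0.9\eta,\eta]$. Consecutive fine segments meet at an angle of at least $90^\circ$, since $\langle k,k'-k\rangle\le0$ for unit vectors. Non-consecutive segments of equal scale involve disjoint sets of keys. They are at distance at least $0.4$ if fine, and at least $0.4S$ if coarse.

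Hence, for any node $i'$ of scale $\eta$,
$$|i'-(i-1)|\ge3\quad\Longrightarrow\quad\|b_{i'}-b_{i-1}\|\ge2.7\eta/\sqrt2\ge1.9\eta.\tag{7}$$
Moreover $\|\bar\mu_i\|\le S$, which gives
$$\|\bar\mu_i-u_a\|^2\ge\|\bar\mu_i-b_{L-1}\|^2+H^2(1+\ell_1),\tag{8}$$
with equality when $i=L$.

Write $\tau=\tau(i)$. At a fine step, omit the term $10^{11}h^2t_\tau$ shared by all fine nodes. By (5) and (8), the intended atom costs at most $\eta^2(\ell_\tau(t_\tau)+1.03)$. The competitors are as follows.

- A node of the same scale and another type costs at least $\eta^2(\ell_\tau(t_\tau)+19)$, by (3).
- Another node of the same scale and type costs at least $\eta^2(\ell_\tau(t_\tau)+3.5)$, by (5) and (7).
- At a fine step, coarse nodes and the target cost at least $H^2$, which is far more than $C_1h^2$.
- At a coarse step, fine nodes cost at least $10^{11}t_4H^2=10^7H^2$, while the intended atom costs at most $(10^6+1)H^2$.
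- At a coarse step $i<L$, the target costs at least $\|\bar\mu_i-b_{L-1}\|^2+H^2(\ell_1+0.99)$, by (8). The required gap follows from (3) if $\tau\ne1$, and from (7) with $i'=L-1$ if $\tau=1$.

By Lemma 6, these atoms have total expected posterior probability at most $Le^{-M/C_2}$ at $Z_i$.

*Step 2: the rest of $q$ is negligible.* Write $\sigma=\sigma_i\le\eta$ and suppose $\|g\|\le2\sqrt d$. We compare contributions to the unnormalized density of the noised data at $Z_i$, in units of $(2\pi\sigma^2)^{-d/2}$. The atom $x^\circ$ contributes at least
$$N^{-1}e^{-4d-O(M)}\ge e^{-11d}.$$

Atoms of other labels are at distance at least $\Delta n\eta/2$ from $\bar z_i$. At a fine step this follows by comparing known parts, and at a coarse step from Separation. Balls of $\beta$ with radius below $n\eta$ occur only at coarse steps. There $\|\bar z_i\|\ge0.6S$, so they are at least as far away. All these parts together contribute at most $n^{O(1)}e^{-\Delta^2n^2/32}$.

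A ball of radius at least $n\eta$ contains a cube of side $2n\sigma/\sqrt d$. The remaining components of $\beta$ therefore contribute at most $(\pi/n)^{d/2}$.

So the posterior probability outside $\nu_a$ is at most $e^{-n}$. Choosing $C_0$ large enough gives
$$\mathbb E\|D_q^u(Z_i,\sigma_i)-b_i\|\le64S\big(Le^{-M/C_2}+2e^{-n}\big)\le n^{-11}.$$

*Step 3: the error of the denoiser.* Let $\hat D$ be $\delta$-accurate in $L^2$, and write $\mathrm{err}(z)=\|(\hat D-D_q)(z,\sigma_i)\|$. The measure $q$ dominates $w(x^\circ)/2\Omega$ times the law of $x^\circ$ for a uniform label. Therefore
$$\mathbb E_{a,g}\,\mathrm{err}(x^\circ+\sigma_ig)^2\le2\Omega\delta^2/w(x^\circ)\le n^{O(1)}\delta^2 .$$
The likelihood ratio of $\mathcal N(\bar z_i,\sigma_i^2I)$ to $\mathcal N(x^\circ,\sigma_i^2I)$ has second moment
$$\exp\big(\|\bar z_i-x^\circ\|^2/\sigma_i^2\big)\le e^{O(M)}=n^{O(1)}.$$
By Cauchy–Schwarz, $\mathbb E_{a,g}\,\mathrm{err}(Z_i)\le n^{O(1)}\delta$. This is at most $n^{-11}$ when $\delta=d^{-C}$ with $C$ a large absolute constant.

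Thus $\mathcal E\le2Ln^{-11}\le12n^{-5}$. As $1/\sigma_{\min}\le n^2$, Lemma 5 with $\varepsilon=1/d$ bounds the total failure probability by $24n^{-3}+6n^{-2}\le1/d$. This proves Part 1.

**Part 2.** We first show that the background hides atoms that are far from the input. Let $\|x\|\le s$ and $0<\zeta\le s$, and put
$$F=\frac{e^{-\|z-x\|^2/2\sigma^2}}{\int e^{-\|z-x'\|^2/2\sigma^2}\,dU_s(x')}.$$
If $\|\tilde x-x\|\le2\zeta$, the ball $B(\tilde x,\zeta)$ lies in $B(0,4s)$. Jensen's inequality on this ball bounds the denominator below by
$$(\zeta/4s)^d\,e^{-(\|z-\tilde x\|^2+\zeta^2)/2\sigma^2}.$$
First take $\tilde x=x$, and then take $\tilde x$ to be $x$ moved a distance $2\zeta$ toward $z$. These choices give
$$F\le(4s/\zeta)^d\,e^{\zeta^2/2\sigma^2}\quad\text{for all }z,\tag{9}$$
$$F\le(4s/\zeta)^d\,e^{-3\zeta^2/2\sigma^2}\quad\text{if }\|z-x\|\ge2\zeta.\tag{10}$$
If $U_s$ is a component of $\beta$, an atom at $x$ has posterior probability at most $n\Omega F/N$.

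Now fix $J$ and $(z,\sigma)$ as in condition (b) of Lemma 4. By (2), the following holds except with probability $2L\cdot2^{1-n}$: whenever an atom $x$ of $\nu_a$ has coefficient $\alpha>0$ on a key above level $J$, we have $\|z-x\|\ge\alpha/2$. On this event there are three kinds of deleted atoms.

1. *Nodes on the fine segment $k_J\to k_{J+1}$.* Here $J+1$ is odd, so $\sigma>n^{-1/2}$. These atoms have norm at most $2$. By (9) with $s=\zeta=2$, we get $F\le(4e)^d$, and $\sigma^{-2}<n$.
2. *Nodes on the coarse segment $Sk_J\Rightarrow Sk_{J+1}$.* Here $J+1$ is even, so $\sigma<H/n$. The coefficient of $k_{J+1}$ is at least $2H/3$. By (10) with $s=s_{\max}$ and $\zeta=H/6$,
$$F\le(192n^2)^d\,e^{-H^2/24\sigma^2}\le e^{-H^2/48\sigma^2}.$$
3. *All other deleted atoms, including the target.* All of their keys are above level $J$, and their coefficients sum to some $A\ge1$. Hence $\|x\|\le2A$ and $\|z-x\|\ge A/4$. Choose the scale $s\in[2A,4A)$ and $\zeta=s/32$. By (10), $F\le128^d\,e^{-1/(200\sigma^2)}$.

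There are at most $L$ deleted atoms, the support has diameter at most $64S$, and $N=400^d$. Summing the bounds gives
$$\|D_q(z,\sigma)-D_{q_J}(z,\sigma)\|\le e^{-(n+\sigma^{-2})/200}.$$
So (b) holds with $\gamma=1/200$. By Lemma 4 with $c=\gamma/20$, the algorithm achieves error below $\max(1,\|u^*\|/3)$ with probability at most $e^{-cd}/2+6/n^2\le1/d$. ∎
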